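\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{On the Number of Dense Graphs with a Given Clique-Degree Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $r\ge3$, and suppose we are told, for each of $n$ vertices, the exact number of $r$-cliques that contain it. Is there a graph with these clique degrees, and how many are there? We study both questions for large $n$ and arbitrary sequences in which every entry is of order $n^{r-1}$ and the sum is divisible by $r$. Dilate the sequence by the factors $1\pm\eps$ about a small constant vector, where $\eps>0$ is small and fixed. We prove that a graph exists if the expanded sequence is the expected clique-degree sequence of a random graph with independent edges, and only if the contracted one is. Up to $5\eps n^2$, the logarithm of the number of graphs lies between the two corresponding maximum entropies. For sequences that converge in distribution and have no outliers, this gives the exact exponent at all but countably many dilations of the limit. These are clique-degree counterparts of the Erd\H{o}s--Gallai theorem and of Barvinok's entropy formula. The main tool is an absorbing structure that corrects all $n$ clique degrees exactly, at an entropy cost of $o(n^2)$.
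\end{abstract}

\section{Introduction}
Let $G$ be a dense graph on $n$ vertices, and write down the number of triangles through each vertex. How many graphs produce exactly the same list? If we are handed a list of $n$ integers, does any graph produce it? For edges in place of triangles, both questions have classical answers. A list is a degree sequence if and only if its sum is even and it lies in a certain polytope~\cite{EG}, and the number of realizations is governed by a maximum entropy problem~\cite{Bar,BH}.

Stein Ioushua and Shayevitz~\cite{SS} raised the corresponding questions for the \textit{$F$-degree} of a vertex, the number of copies of a rooted graph $F$ based at it. They identified feasibility as an obstacle to exact counting, and studied a relaxation in which the empirical distribution of the $F$-degrees need only lie in a ball of fixed radius. Here we treat the exact problem when $F$ is a clique $K_r$.

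\textbf{Contribution and techniques.} We consider sequences whose entries are all of order $n^{r-1}$. Outside a thin layer at the boundary of the fractionally feasible region, we show that the only arithmetic obstruction is that the sum must be divisible by $r$. We also bound the number of realizations from both sides by a single maximum entropy function, evaluated at two nearby points (Theorem~\ref{thm:main}). In the limit the bounds coincide, except at countably many points on each line of dilations (Theorem~\ref{thm:limit}). The sequence need not be close to constant, and nothing is assumed about the entropy maximizer.

There are two difficulties. The first is arithmetic. Changing one edge of a dense graph typically changes the clique degrees of linearly many vertices, so the $n$ equations cannot be repaired one at a time. We prescribe $o(n^2)$ adjacencies so that certain switchings have exactly known effects, whatever the rest of the graph is. An inclusion--exclusion over $2^{r-2}$ nearly identical vertices cancels all unwanted cliques. A second kind of switching then repairs these auxiliary vertices and affects nobody else.

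The second difficulty is analytic. The entropy problem is not convex, and at a maximizer with entries $0$ or $1$ the constraints may be degenerate. We show that after a slight contraction, the target sequence has a solution with almost the same entropy and with all edge probabilities bounded away from $0$ and $1$. It is obtained by turning a few vertices of low clique degree into weakened copies of vertices of high clique degree.

\textbf{Motivation.} The method of types for sequences rests on knowing which type classes are nonempty and how large they are. One aim of~\cite{SS} is a similar calculus for graphs, with local subgraph counts in the role of the type. Our results supply these two facts for exact clique-degree types. They also describe the large-scale structure of a uniformly random graph with prescribed triangle degrees, which is a natural null model for clustered networks.

\textbf{Organization.} Sections~\ref{sec:related} and~\ref{sec:prelim} contain related work and notation, and Section~\ref{sec:results} states the results. Section~\ref{sec:types} gives the type-counting argument behind the upper bound. Section~\ref{sec:proof} proves the main result, first reducing to interior edge probabilities and then building the absorbing structure. Section~\ref{sec:limit} passes to the limit and works out two explicit cases. Section~\ref{sec:discussion} lists what remains open.

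\section{Related work}\label{sec:related}
For ordinary degrees, feasibility is settled by the Erd\H{o}s--Gallai theorem~\cite{EG}. Barvinok~\cite{Bar} estimated the number of bipartite realizations by a maximum entropy problem, up to a factor $e^{O(n\log n)}$. Asymptotic formulas for dense graphs are due to McKay and Wormald~\cite{MW} and to Barvinok and Hartigan~\cite{BH}, and the limit of a random realization was found by Chatterjee, Diaconis and Sly~\cite{CDS}. In all these works the constraints are linear in the edges.

Approximate nonlinear constraints are the subject of the large deviation theory of Chatterjee and Varadhan~\cite{CV}; see also~\cite{LZ,RS}. The closest work to ours is~\cite{SS}, which reduces an approximate $F$-degree histogram to finitely many subgraph densities, and obtains entropy bounds under a nondegeneracy condition at the maximizer. It allows every rooted $F$, while we treat only cliques. These methods cannot distinguish sequences that differ by $o(n^{r-1})$ in each entry, so they give no lower bound for an individual sequence.

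Exact values of a bounded number of global subgraph counts are covered by local limit theorems~\cite{GK,SaS,SSZ}, and Schein~\cite{Sch} studies the exact realization of edge and induced three-vertex counts. Our problem has $n$ exact constraints. The study of $F$-degrees goes back to~\cite{CHOS} and has focused on graphs whose $F$-degrees are all distinct; see~\cite{DF,Schr}. The realization problem for rooted counts on at most three vertices is posed in~\cite{HPTV}. For $3$-uniform hypergraphs, recognizing degree sequences is NP-complete~\cite{DLMO}.

We borrow several general ideas. Setting aside a structure that corrects a random approximate solution is the absorption method~\cite{RRS}. Our alternating sums are related to the octahedral moves for integral designs~\cite{GJ}. The vertex scaling in Lemma~\ref{lem:scale} is a form of Sinkhorn scaling~\cite{Sin}.

\section{Preliminaries and Notation}\label{sec:prelim}
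Graphs are simple and labeled, with vertex set $[n]$, and $\Gamma(v)$ is the neighborhood of $v$. The integer $r\ge3$ is fixed, and implicit constants may depend on it. We write $\|\cdot\|$ for the maximum norm of a vector and for the induced norm of a matrix. A scalar added to or compared with a vector acts on each entry. Logarithms are natural, $\log0=-\infty$, and $h$ is the binary entropy function.

A \textit{weighted graph} $X$ assigns a number $x_{uv}\in[0,1]$ to each pair of distinct vertices. Graphs are the $\{0,1\}$-valued case. With $K$ ranging over $r$-sets, put
\begin{align*}
X(K)&=\prod_{\{u,v\}\subseteq K}x_{uv}, & T_v(X)&=\sum_{K\ni v}X(K), & H(X)&=\sum_{u<v}h(x_{uv}).
\end{align*}
Thus $T(X)$ is the expected clique-degree sequence of the random graph with independent edge probabilities $x_{uv}$, and $H(X)$ is its entropy. Let $b_n=\binom{n-1}{r-1}$ and $\tau(X)=T(X)/b_n\in[0,1]^n$. We call $X$ \textit{$\eta$-interior} if all its entries lie in $[\eta,1-\eta]$.

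We use the bounded differences inequality~\cite{McD}. If a function of independent variables changes by at most $c_j$ when the $j$th variable is changed, then it deviates from its mean by more than $a$ with probability at most $2\exp(-2a^2/\sum_jc_j^2)$.

A \textit{graphon} is a symmetric measurable $W:[0,1]^2\to[0,1]$. Put
\begin{align*}
\tau_W(z_1)=\int\prod_{1\le i<j\le r}W(z_i,z_j)\,dz_2\cdots dz_r,\qquad H(W)=\frac12\iint h(W),
\end{align*}
and let $p_W$ be the law of $\tau_W(z)$ for uniform $z$. Graphons modulo cut distance zero form a compact metric space, on which subgraph densities are continuous~\cite{Lov} and $H$ is upper semicontinuous~\cite{CV}. Identifying graphs with their step graphons, the upper bound in~\cite[Theorem 2.3]{CV} at edge probability $1/2$ says that for every closed set $\mathcal C$,
\begin{align}\label{eq:CV}
\limsup_{n\to\infty}\frac1{n^2}\log\big|\{G\text{ on }[n]:G\in\mathcal C\}\big|\le\sup_{W\in\mathcal C}H(W).
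\end{align}

\section{Problem Setting and Main Result}\label{sec:results}
Let $N(t)$ be the number of graphs $G$ with $T(G)=t$. Prescribing only the empirical distribution of $t$, or forgetting the labels, changes this number by a factor of at most $n!$. So on the scale $e^{n^2}$, it is also the size of the histogram of~\cite{SS} at radius zero.

Each clique is counted at $r$ vertices, so $N(t)=0$ unless $t\in\mathbb Z^n$ and $r$ divides $\sum_vt_v$. We call such vectors \textit{admissible}. For $y\in\mathbb R^n$ define
\begin{align*}
\Psi(y)=\max\{H(X):\tau(X)=y\},
\end{align*}
with $\Psi(y)=-\infty$ if there is no such $X$. Given $\beta>0$, let $D_cy=\beta+c(y-\beta)$ be the dilation about $\beta$ with ratio $c$.

\begin{thm}\label{thm:main}
Fix $r\ge3$, $\delta\in(0,1)$, $0<\beta<\delta/(2r)$ and $0<\eps\le1/4$. For all sufficiently large $n$, every admissible $t$ with $y=t/b_n\ge\delta$ satisfies
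\begin{align*}
\Psi(D_{1+\eps}y)-5\eps n^2\le\log N(t)\le\Psi(D_{1-\eps}y)+5\eps n^2.
\end{align*}
In particular, $t$ is the clique-degree sequence of a graph if $D_{1+\eps}y=\tau(X)$ for some weighted graph $X$, and only if $D_{1-\eps}y=\tau(X)$ for some weighted graph $X$.
\end{thm}

\begin{remark}\label{rem:slack}
Some slack is necessary. The constant sequence $t_v=b_n-r$ is admissible, and equals $T(X)$ for a constant $X$. But $N(t)=0$ for large $n$, since an endpoint of a missing edge misses at least $\binom{n-2}{r-2}>r$ cliques.
\end{remark}

The two bounds usually agree in the limit. For a compactly supported distribution $p$, let
\begin{align*}
\psi(p)=\max\{H(W):p_W=p\},
\end{align*}
again with value $-\infty$ if the set is empty. For vectors $y^{(n)}\in\mathbb R^n$, write $y^{(n)}\to p$ if the empirical distribution of the entries converges weakly to $p$ and there are no outliers, that is, $\max_v\operatorname{dist}(y^{(n)}_v,\supp p)\to0$. We say that \textit{the entropy formula holds at $p$} if all admissible $t^{(n)}$ with $t^{(n)}/b_n\to p$ satisfy
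\begin{align*}
\lim_{n\to\infty}\frac1{n^2}\log N(t^{(n)})=\psi(p).
\end{align*}

\begin{thm}\label{thm:limit}
Fix $r,\delta,\beta$ as in Theorem~\ref{thm:main}, and a distribution $p$ on $[\delta,1]$. Let $p_c$ be the image of $p$ under $D_c$, and let $\mathcal I=\{c>0:\min\supp p_c>2r\beta\}$, an open half-line containing $1$.
\begin{enumerate}[(i)]
\item The function $\psi(p_c)-4\log c$ is nonincreasing on $\mathcal I$. The entropy formula holds at $p_c$ whenever this function is right-continuous at $c$, hence for all but countably many $c\in\mathcal I$.
\item The formula holds at $p$ if $\psi(p)$ is attained by a graphon bounded away from $0$ and $1$.
\item Suppose that the formula holds at $p$ and $\psi(p)>-\infty$. For admissible $t^{(n)}$ with $t^{(n)}/b_n\to p$, the cut distance from a uniformly random realization of $t^{(n)}$ to the set of maximizers tends to zero in probability.
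\end{enumerate}
\end{thm}

Both theorems rest on the following exact realization result.

\begin{thm}\label{thm:exact}
Fix $r\ge3$ and $\eta>0$, and put $\kappa=1/(100r)$. There is a constant $C$ such that, for all sufficiently large $n$, if $X$ is $\eta$-interior and $t=T(X)$ is admissible, then
\begin{align*}
\log N(t)\ge H(X)-Cn^{2-\kappa}.
\end{align*}
\end{thm}

\section{Types with Control at Every Vertex}\label{sec:types}
The Szemer\'edi types of~\cite{SS} record edge densities between the parts of a partition, and approximately determine global subgraph densities. We need a version that approximately determines the clique degree of every vertex.

For an $n\times n$ matrix $Y$, let $\|Y\|_\square=n^{-2}\max_{U,U'}|\sum_{U\times U'}Y_{uv}|$. For a partition $\mathcal P$ of $[n]$, let $Y_{\mathcal P}$ be obtained by averaging $Y$ over each product of two parts. Averaging does not increase $\|\cdot\|_\square$. The weak regularity lemma~\cite{FK} says that for every $\theta>0$, each adjacency matrix $G$ has a partition with $O_\theta(1)$ parts such that $\|G-G_{\mathcal P}\|_\square\le\theta$.

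\begin{lem}\label{lem:types}
Fix $\gamma>0$. If $n$ is large and $N(t)>0$, there is a weighted graph $X$ with $\|\tau(X)-t/b_n\|\le\gamma$ and $\log N(t)\le H(X)+O_\gamma(n)$.
\end{lem}
\begin{proof}
Given $G$, take $\mathcal P$ as above. Refine it to a partition $\mathcal Q$ with $O_\theta(1)$ parts, such that any two vertices in the same part have edge densities to each $P\in\mathcal P$ within $\theta$ of each other. Put $Y=G_{\mathcal Q}$. Then $\|Y-G_{\mathcal P}\|_\square\le\theta$. Moreover, for every $v$, the averages of the rows $G_v$ and $Y_v$ over each part of $\mathcal P$ differ by at most $\theta$.

For $f\in[0,1]^n$ and a matrix $R$ with entries in $[0,1]$, let
\begin{align*}
\Lambda(f,R)=n^{1-r}\sum_{u_2,\dots,u_r}\prod_if(u_i)\prod_{i<j}R_{u_iu_j}.
\end{align*}
Replacing one matrix factor at a time gives $|\Lambda(f,R)-\Lambda(f,R')|\le r^2\|R-R'\|_\square$. Also, $\Lambda(f,G_{\mathcal P})$ depends only on the averages of $f$ over the parts of $\mathcal P$. Hence consecutive terms in the list
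\begin{align*}
\tau_v(G),\quad\Lambda(G_v,G),\quad\Lambda(G_v,G_{\mathcal P}),\quad\Lambda(Y_v,G_{\mathcal P}),\quad\Lambda(Y_v,Y)
\end{align*}
differ by $O(\theta+1/n)$.

Let $X$ assign to each pair of distinct vertices the fraction of edges among the pairs joining the same parts of $\mathcal Q$. Each row of $X$ is within $O(1)$ of the corresponding row of $Y$ in $\ell^1$. Thus $\|\tau(X)-\tau(G)\|=O(\theta+1/n)$, which is at most $\gamma$ for suitable $\theta$. There are $e^{O_\theta(n)}$ possible pairs $(\mathcal Q,X)$. By the bound $\binom ab\le e^{ah(b/a)}$, each arises from at most $e^{H(X)}$ graphs. Take the pair that is most frequent among the realizations of $t$.
\end{proof}

\section{Proof of Main Result}\label{sec:proof}
Subsection~\ref{sec:interior} shows that a contracted sequence has an interior solution. Subsections~\ref{sec:structure} and~\ref{sec:repair} prove Theorem~\ref{thm:exact}. Theorem~\ref{thm:main} then follows at once.

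\subsection{Reduction to Interior Weighted Graphs}\label{sec:interior}
We first show that clique degrees are never degenerate at an interior weighted graph. For $\lambda\in\mathbb R^n$, write $\lambda(K)=\sum_{u\in K}\lambda_u$. Multiplying every $x_{uv}$ by $e^{(\lambda_u+\lambda_v)/(r-1)}$ multiplies $X(K)$ by $e^{\lambda(K)}$. The derivative of $\tau$ under this scaling, at $\lambda=0$, is the matrix $M_X$ given by
\begin{align*}
(M_X\lambda)_v=\frac1{b_n}\sum_{K\ni v}X(K)\lambda(K).
\end{align*}

\begin{lem}\label{lem:scale}
Let $X$ be $\eta$-interior on $n\ge2r$ vertices.
\begin{enumerate}[(i)]
\item $M_X$ is invertible, and $\|M_X^{-1}\|\le C_0$ for a constant $C_0=C_0(r,\eta)$.
\item Let $\Phi$ be a continuously differentiable map from $\{\|\lambda\|\le1\}$ to $\mathbb R^n$. Suppose that $\|\Phi'(\lambda)-M_X\|\le C_1(\|\lambda\|+\xi)$ and $\|y-\Phi(0)\|\le C_1\xi$. If $\xi$ is small in terms of $r,\eta,C_1$, then $\Phi(\lambda)=y$ for some $\lambda$ with $\|\lambda\|\le2C_0C_1\xi$.
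\item If $\xi=\|y-\tau(X)\|$ is small in terms of $r,\eta$, then there is an $\eta/2$-interior $X'$ with $\tau(X')=y$ and $|H(X')-H(X)|=O_\eta(\xi n^2)$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $\alpha=\eta^{\binom r2}$. Since
\begin{align*}
\frac1{b_n}\sum_K\lambda(K)^2=\Big(1-\frac{r-1}{n-1}\Big)\|\lambda\|_2^2+\frac{r-1}{n-1}\Big(\sum_v\lambda_v\Big)^2,
\end{align*}
we have $\langle\lambda,M_X\lambda\rangle=b_n^{-1}\sum_KX(K)\lambda(K)^2\ge\frac\alpha2\|\lambda\|_2^2$. By Cauchy--Schwarz, $\|\lambda\|_1/n\le(2/\alpha)\|M_X\lambda\|$. Also
\begin{align*}
|(M_X\lambda)_v-\tau_v(X)\lambda_v|\le\frac{r-1}{n-1}\|\lambda\|_1,\qquad\tau_v(X)\ge\alpha.
\end{align*}
Together these prove (i).

For (ii), consider $\lambda\mapsto\lambda+M_X^{-1}(y-\Phi(\lambda))$ on the ball of radius $2C_0C_1\xi$. For small $\xi$ its derivative has norm at most $1/2$, and it moves the origin by at most $C_0C_1\xi$. It is therefore a contraction of the ball into itself, and has a fixed point. For (iii), apply (ii) to the scaling above, and note that $h$ is Lipschitz on $[\eta/2,1-\eta/2]$.
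\end{proof}

In the next lemma the entries of $X$ are unrestricted.

\begin{lem}[contraction]\label{lem:contract}
Fix $\beta>0$ and $0<\eps\le1/4$. There are $\gamma,\eta>0$ such that the following holds for large $n$. If $\tau(X)\ge2r\beta$ and $\|y-D_{1-\eps}\tau(X)\|\le\gamma$, then there is an $\eta$-interior $X'$ with $\tau(X')=y$ and $H(X')\ge H(X)-4\eps n^2$.
\end{lem}
\begin{proof}
Implicit constants here depend on $r$ and $\beta$, and we take $\gamma$ to be a sufficiently small constant times $\eps^2$. Replace each entry $x_{uv}$ by $(1-2\gamma)x_{uv}+\gamma$. This makes $X$ $\gamma$-interior and does not decrease its entropy. Let $z=\tau(X)$ for the new $X$. Then
\begin{align*}
z_v\ge2r\beta-O(\gamma),\qquad y_v=(1-\eps)z_v+\eps\beta+O(\gamma)\ge\beta.
\end{align*}
Denote averages by bars. Put $\mu=\bar y/\bar z=1-\eps+\eps\beta/\bar z+O(\gamma)$, so that $1-\eps\le\mu\le1$, and let
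\begin{align}\label{eq:surplus}
d_v=y_v-\mu z_v=\eps\beta(1-z_v/\bar z)+O(\gamma).
\end{align}
Note that $\sum_vd_v=0$.

Choose a random map $\phi:[n]\to[n]$ with independent values. If $d_v>0>d_u$, let $\phi(v)=u$ with probability
\begin{align*}
\frac{d_v}{y_v}\cdot\frac{|d_u|}{\sum_{u':d_{u'}<0}|d_{u'}|}.
\end{align*}
With the remaining probability, and always when $d_v\le0$, let $\phi(v)=v$. Then $\Pr(\phi(v)\ne v)\le2\eps$, and for every $u$,
\begin{align}\label{eq:transport}
\sum_vy_v\Pr(\phi(v)=u)=\mu z_u.
\end{align}
Define
\begin{align*}
\alpha_v=\frac{y_v}{\mu^{(r-1)/r}z_{\phi(v)}},\qquad Y_{uv}=(\alpha_u\alpha_v)^{1/(r-1)}\,x_{\phi(u)\phi(v)},
\end{align*}
with the convention $x_{uu}=1/2$.

We check that $\alpha_v\le1$. By~\eqref{eq:surplus}, we always have $z_{\phi(v)}\ge z_v-O(\gamma/\eps)$. Therefore
\begin{align*}
\frac{y_v}{z_{\phi(v)}}\le1-\eps+\frac\eps{2r}+O(\gamma/\eps)\le(1-\eps)\Big(1+\frac\eps r\Big)\le(1-\eps)^{(r-1)/r}\le\mu^{(r-1)/r}.
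\end{align*}
Also $\alpha_v\ge y_v\ge\beta$, so $Y$ is a $\beta\gamma$-interior weighted graph. If $\phi(v)=v$, then $\alpha_v\ge1-\eps$.

Next we compute $\tau(Y)$. The product $Y(K)$ contains one factor $\alpha_v$ for each $v\in K$. By~\eqref{eq:transport}, $\sum_{v'}\E[\alpha_{v'}\mathbf 1\{\phi(v')=u\}]=\mu^{1/r}$ for every $u$. Tuples with repetitions contribute $O(n^{r-2})$, so independence gives
\begin{align*}
\E[T_v(Y)\mid\phi(v)]=\alpha_v\mu^{(r-1)/r}T_{\phi(v)}(X)+O(n^{r-2})=y_vb_n+O(n^{r-2}).
\end{align*}
Each of the other values of $\phi$ affects $\tau_v(Y)$ by $O(1/n)$. By bounded differences and Markov's inequality, some $\phi$ moves at most $4\eps n$ vertices and has $\|\tau(Y)-y\|\le n^{-1/3}$.

If neither $u$ nor $v$ is moved, concavity gives $h(Y_{uv})\ge(1-\eps)h(x_{uv})$. Hence $H(Y)\ge H(X)-(4.5\log2)\eps n^2$. Lemma~\ref{lem:scale}(iii) corrects $Y$ to the required $X'$, with $\eta=\beta\gamma/2$, at a further cost of $o(n^2)$.
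\end{proof}

\subsection{The Absorbing Structure}\label{sec:structure}
Let $X$ and $t$ be as in Theorem~\ref{thm:exact}. From now until the end of its proof, implicit constants depend on $r$ and $\eta$, and $n$ is large. Put
\begin{align*}
k=r-2,\qquad w=\lceil n^\kappa\rceil,\qquad\ell=w^2,\qquad m=\lfloor n/\ell\rfloor,\qquad J=\lceil n^{0.9}\rceil.
\end{align*}
Let $L$ be the largest power of two not exceeding $m/(4r)$. The numbers $1,2,4,\dots,L$ are called \textit{scales}. The choice of $\kappa$ gives
\begin{align}\label{eq:params}
\ell\le n^{0.01},\qquad L\ge n^{0.99},\qquad L^k\ge n^{k-0.02}.
\end{align}

Partition $[n]$ into \textit{blocks} $P_i$, $i\in\mathbb Z_\ell$, of size $m$ or $m+1$. A pair of vertices is \textit{near} if their blocks are at cyclic distance at most $4w$, and \textit{far} otherwise. Each vertex is in $O(n^{1-\kappa})$ near pairs. Choose pairwise disjoint sets $A_i$ and $Z_{i,j}$, for $i\in\mathbb Z_\ell$ and $j\in[k]$, as follows.
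\begin{itemize}
\item $A_i\subseteq P_{i+3}$ is a disjoint union of \textit{gadgets}, $J$ for each scale. A gadget has $2^k$ vertices, named $a_I$ for $I\subseteq[k]$. We require that $t_v$ vary by only $O(\ell n^k)$ within a gadget. To arrange this, sort the block by $t_v$ and cut it into consecutive groups of size $2^k$. The ranges of the groups sum to at most $b_n$, so at least half of them qualify, and we need only $O(J\log n)=o(m)$.
\item $Z_{i,j}\subseteq P_{i+3+2j}$ has $L$ vertices. For each scale $s$, fix a subset $Z^s_{i,j}$ of size $s$. Put $Z_i=\bigcup_jZ_{i,j}$.
\end{itemize}
Call the remaining vertices \textit{plain}. They make up at least half of each block. Define
\begin{align*}
Q_i&=P_i\cup P_{i+1}, & B_i&=\{\text{plain vertices of }P_{i+8}\cup P_{i+12}\cup\dots\cup P_{i+4w}\},\\
S_i&=A_{i+2}\cup A_{i+3}, & \Delta_i&=Q_i\cup B_i\cup S_i\cup Z_i.
\end{align*}
The gadgets in $A_i$ will correct the vertices of $Q_i$. They will in turn be corrected coarsely through $B_i$ and exactly through $S_i$. All pairs inside $A_i\cup\Delta_i$ are near, and $|B_i|=\Theta(wm)$.

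A \textit{unit} is a gadget, or a single vertex belonging to no gadget. A pair is \textit{free} if it joins $A_i$ to $Q_i\cup B_i$ for some $i$. We call a graph \textit{structured} if the following hold.
\begin{enumerate}[(S1)]
\item Between two units in far blocks, all pairs are edges or none are.
\item For each $i$, all pairs between $Z_i$ and $Q_i$ are edges, as are all pairs between $Z_{i,j}$ and $Z_{i,j'}$ for $j\ne j'$.
\item In a gadget of scale $s$ in $A_i$, the vertex $a_I$ is adjacent to all of $\bigcup_{j\in I}Z^s_{i,j}$.
\item Every other near pair is a non-edge, unless it is free.
\end{enumerate}
Say that a pair has \textit{index} $i$ if it is free, or is named in (S2) or (S3), for that $i$. Such a pair has one end in $A_i\cup Z_i$ and the other in $Q_i\cup Z_i\cup B_i$. No pair has two indices $i\ne i'$. Otherwise its ends would lie in $(A_i\cup Z_i)\cap Q_{i'}$ and $(A_{i'}\cup Z_{i'})\cap Q_i$, so each would be between $2$ and $2r$ blocks ahead of the other. It follows that changing free pairs keeps a graph structured.

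\begin{lem}[separation]\label{lem:sep}
In a structured graph, every gadget $g\subseteq A_i$ is an independent set, and all its vertices have the same set $\Gamma_g$ of neighbors outside $\Delta_i$. Moreover,
\begin{align*}
\Gamma(v)\cap\Delta_i=Z_i\quad\text{for }v\in Q_i,\qquad\Gamma(v)\cap\Delta_i=\emptyset\quad\text{for }v\in B_i\cup S_i.
\end{align*}
\end{lem}
\begin{proof}
No pair inside $A_i$ has an index, so $g$ is independent. Its vertices agree on far pairs, and their edges of index $i$ go into $\Delta_i$. Their other near edges have index $i+2$ or $i+3$. These either go into $S_i$, or come from (S2) and are the same for all of $g$.

For the displayed identities, it suffices to show that no pair of index $i'\ne i$ lies inside $\Delta_i$. Such a pair would have an end $u\in A_{i'}\cup Z_{i'}$, which must lie in $S_i$ or $Q_i$. Let $u'\in Q_{i'}\cup Z_{i'}\cup B_{i'}$ be its other end. All blocks involved are within $O(w)=o(\ell)$ of $P_i$, so we may treat their indices as integers.

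Suppose that $u\in S_i$, so $i'\in\{i+2,i+3\}$. Then $Q_{i'}\subseteq P_{i+2}\cup P_{i+3}\cup P_{i+4}$, which misses $\Delta_i$. The sets $Z_{i'}$ and $B_{i'}$ lie ahead of $Q_i$, and miss $S_i\cup Z_i$. They also miss $B_i$, the first because it has no plain vertices and the second because $i'\not\equiv i\pmod4$. Thus $u'\notin\Delta_i$.

Suppose that $u\in Q_i$. Then $i'\le i-2$, so $Q_{i'}$ misses $\Delta_i$. A vertex $u'\in Z_{i'}$ could lie in $\Delta_i$ only by lying in $Q_i$. This is impossible, because distinct sets among $A_{i'},Z_{i',1},\dots,Z_{i',k}$ are at least two blocks apart. Finally, $u'\in B_{i'}$ requires $u\in A_{i'}$, and hence $i'\in\{i-3,i-2\}$. Then $B_{i'}$ lies ahead of $Q_i$, and misses $B_i$ since $i'\not\equiv i\pmod4$. Again $u'\notin\Delta_i$.
\end{proof}

We now fix the initial state of the free pairs. For a gadget $g\subseteq A_i$, join every vertex of $B_i$ to $a_\emptyset$ and to no other vertex of $g$. Give every $v\in Q_i$ a sign $\sigma(v,g)\in\{-1,1\}$, and join it to exactly those $a_I$ with $(-1)^{k-|I|}=\sigma(v,g)$. Choose the signs so that
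\begin{equation}\label{eq:signs}
\parbox{0.85\textwidth}{for all $i$, all scales $s$ and all distinct $u,v\in Q_i$, at least $J/5$ gadgets $g\subseteq A_i$ of scale $s$ have $\sigma(u,g)=-1$ and $\sigma(v,g)=1$.}
\end{equation}
Independent uniform signs have this property with high probability. A \textit{flip} reverses one sign and changes the corresponding $2^k$ pairs.

\begin{lem}[moves]\label{lem:moves}
Let $g\subseteq A_i$ be a gadget of scale $s$ in a structured graph.
\begin{enumerate}[(i)]
\item \textup{(Flip.)} Flipping $\sigma(v,g)$ from $-1$ to $1$ adds $s^k$ to $T_v$, adds $s^{k-1}$ to $T_u$ for each $u\in\bigcup_jZ^s_{i,j}$, and adds $s^k$ to $\sum_{a\in g}T_a$. No other clique degree outside $g$ changes. The reverse flip has the opposite effect.
\item \textup{(Shift.)} Let $a,a'\in g$, and let $u\in B_i\cup S_i$ be adjacent to $a$ but not to $a'$. Let $\omega(u,g)$ be the number of $k$-cliques in $\Gamma(u)\cap\Gamma_g$. Replacing the edge $ua$ by $ua'$ moves $\omega(u,g)$ from $T_a$ to $T_{a'}$, and changes no other clique degree.
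\item \textup{(Exchange.)} Let $u,v\in Q_i$ have $\sigma(u,g)=-1$ and $\sigma(v,g)=1$. Flipping both signs moves $s^k$ from $T_v$ to $T_u$. It preserves $\sum_{a\in g}T_a$ and all other clique degrees outside $g$. If $u$ and $v$ belong to a common gadget, it also preserves each individual $T_a$, $a\in g$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Since $g$ is independent, each clique created or destroyed has the form $\{v,a_I\}\cup K$. By Lemma~\ref{lem:sep}, $K$ ranges over the $k$-cliques of
\begin{align*}
\Gamma(v)\cap\Gamma(a_I)=(\Gamma(v)\cap\Gamma_g)\cup\bigcup_{j\in I}Z^s_{i,j}.
\end{align*}
Fix $K$, and let $I_0$ be the set of $j$ for which $K$ meets $Z^s_{i,j}$. The net change in the number of cliques $\{v,a_I\}\cup K$ is $\sum_{I\supseteq I_0}(-1)^{k-|I|}$. This is $1$ if $I_0=[k]$, and $0$ otherwise. Since $|K|=k$, the surviving sets are the transversals of $Z^s_{i,1},\dots,Z^s_{i,k}$. There are $s^k$ of them, and all are cliques by (S2).

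(ii) By Lemma~\ref{lem:sep}, the common neighborhood of $u$ with either $a$ or $a'$ is $\Gamma(u)\cap\Gamma_g$. So each clique $\{u,a\}\cup K$ is replaced by $\{u,a'\}\cup K$, and nothing else changes.

(iii) The first assertions follow by applying (i) twice. If $u$ and $v$ belong to a gadget in $A_{i'}$, then $g\subseteq S_{i'}$. Each vertex of $g$ is adjacent to exactly one of $u,v$, and the exchange makes it adjacent to the other instead. The exchange is thus a sequence of $2^k$ shifts between $u$ and $v$. By (ii), it changes only $T_u$ and $T_v$.
\end{proof}

\subsection{Random Completion and Exact Correction}\label{sec:repair}
Consider structured graphs whose free pairs are in their initial state. Call such a graph $G$ \textit{good} if the following hold, for a small constant $c_0>0$.
\begin{enumerate}[(G1)]
\item Every unit $U$ satisfies $|\sum_{v\in U}(t_v-T_v(G))|\le n^{k+1/2}\log n$.
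\item For every gadget $g\subseteq A_i$ and every $u\in B_i$, the set $\Gamma(u)\cap\Gamma_g$ contains at least $c_0n^k$ cliques $K$ of size $k$ such that all pairs inside $K$, and all pairs between $K$ and $g\cup\{u\}$, are far.
\end{enumerate}

\begin{lem}\label{lem:good}
There are at least $\exp(H(X)-O(n^{2-\kappa}))$ good graphs.
\end{lem}
\begin{proof}
Choose a set $R$ containing one representative of each unit, and let $\rho(v)$ represent the unit of $v$. Only $O(n^{0.92})$ vertices belong to gadgets. For $\lambda\in\mathbb R^R$, let $X^\lambda$ take the prescribed values $0$ and $1$ on near pairs, and on far pairs put
\begin{align*}
x^\lambda_{uv}=x_{\rho(u)\rho(v)}\exp\Big(\frac{\lambda_{\rho(u)}+\lambda_{\rho(v)}}{r-1}\Big).
\end{align*}
For $u\in R$, let $\Phi_u(\lambda)$ and $y_u$ be the averages over the unit of $u$ of $\tau_v(X^\lambda)$ and $t_v/b_n$, respectively.

Fix $v$. For all but an $O(n^{-\kappa})$ fraction of the $r$-sets $K\ni v$, all pairs in $K$ are far and $K\setminus\{v\}$ avoids the gadgets. These sets satisfy $X^\lambda(K)=X(\rho(K))e^{\lambda(\rho(K))}$. For $\|\lambda\|\le1$, each remaining set contributes $O(1)$ both to $T_v$ and to the $\ell^1$ norm of its gradient. Since $t=T(X)$ is nearly constant on each gadget, we obtain
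\begin{align*}
\|\Phi(0)-y\|=O(n^{-\kappa}),\qquad\|\Phi'(\lambda)-M_{X|_R}\|=O(\|\lambda\|+n^{-\kappa}).
\end{align*}
Lemma~\ref{lem:scale}(ii), applied to the restriction $X|_R$, gives $\lambda$ with $\Phi(\lambda)=y$ and $\|\lambda\|=O(n^{-\kappa})$.

For each far pair $u,v\in R$, independently join the two units completely with probability $x^\lambda_{uv}\in[\eta/2,1-\eta/2]$. Units are independent sets, so no clique uses the same coin twice. Hence $\E T(G)=T(X^\lambda)$, and the sum in (G1) has mean zero. There are $O(n)$ coins that affect this sum by $O(n^k)$, and the others affect it by $O(n^{k-1})$. By bounded differences, (G1) holds with high probability.

The count in (G2) has mean $\Omega(n^k)$. There are $O(n)$ coins that affect it by $O(n^{k-1})$, and the others affect it by $O(n^{k-2})$, or not at all if $k=1$. So (G2) also holds with high probability, for suitable $c_0$.

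The coins have total entropy $H'=H(X)-O(n^{2-\kappa})$. The logarithm of the probability of the observed outcome has mean $-H'$ and variance $O(n^2)$. By Chebyshev's inequality, the good outcomes of probability at most $e^{-H'+O(n)}$ have total probability at least $1/2$. The bound follows.
\end{proof}

\begin{lem}\label{lem:repair}
Every good graph can be turned into a graph with clique-degree sequence $t$ by changing only free pairs.
\end{lem}
\begin{proof}
Let $e_v$ denote the standard basis vectors. We use the following fact twice.
\begin{quote}
$(*)$ An integer vector $f$ with sum zero, supported on a set $U$, is a sum of vectors $s^k(e_u-e_v)$, with $s$ a scale and $u,v\in U$ distinct, in which each vertex occurs $O(\|f\|/L^k+\log n)$ times.
\end{quote}
To prove it, order $U$, round the partial sums of $f$ down to multiples of $s^k$, and let $f^s$ be the vector of their successive differences. Then $f^s$ has sum zero, $\|f^s-f\|<s^k$, and $f^1=f$. Therefore
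\begin{align*}
f=f^L+\sum_{s<L}(f^s-f^{2s}).
\end{align*}
The first term is $L^k$ times a zero-sum integer vector with entries at most $\|f\|/L^k+1$ in absolute value. The term for $s$ is $s^k$ times a zero-sum integer vector with entries $O(1)$. Pairing positive with negative entries, with multiplicity, proves $(*)$.

The correction has four steps. In total, each vertex will have only $o(J)$ of its signs flipped. By~\eqref{eq:signs}, an exchange of any scale and direction between two vertices of $Q_i$ is therefore always available. The \textit{error} of a unit $U$ is the current value of $\sum_{v\in U}(t_v-T_v)$. By (G1) and~\eqref{eq:params}, it is initially at most $n^{0.53}L^k$ in absolute value.

\textit{Step 1: the total.} Since $t$ is admissible, the errors sum to $rq$ for an integer $q$. Write
\begin{align*}
|q|=\sum_sq_ss^k,\qquad0\le q_s<2^k\ \text{ for }s<L,\qquad0\le q_L\le n^{1.53}.
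\end{align*}
A flip of scale $s$ changes $\sum_vT_v$ by $\pm(k+2)s^k=\pm rs^k$. Make $q_s$ flips of each scale $s$ between $Q_0$ and $A_0$, all in the direction of the sign of $q$.

We can choose the flips of scale $L$ so that no vertex and no gadget is used more than $\lceil n^{0.7}\rceil$ times. Indeed, at any moment at most $n^{0.83}$ vertices and at most $n^{0.83}$ gadgets have reached this limit. Any other vertex of $Q_0$ has at least $J/5-\lceil n^{0.7}\rceil-n^{0.83}>0$ gadgets available. The smaller scales need only $O(\log n)$ flips. The vertices of $Z_0$ are affected by $O(n^{1.53}L^{k-1})=O(n^{0.54}L^k)$. After this step the errors sum to zero, and each is $O(n^{0.7}L^k)$.

\textit{Step 2: the units.} Place the error of each unit on its representative, to obtain a zero-sum vector $E\in\mathbb Z^n$. For $0\le i\le\ell-2$, let $F^i$ be an integer vector supported on $P_{i+1}$, spread as evenly as possible, whose sum equals the sum of $E$ over $P_0\cup\dots\cup P_i$. Put $F^{-1}=F^{\ell-1}=0$. The vectors
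\begin{align*}
E^i=E|_{P_i}+F^{i-1}-F^i,\qquad0\le i\le\ell-1,
\end{align*}
add up to $E$. Each has sum zero, is supported on $Q_i$, and has norm $O(\ell n^{0.7}L^k)$. Decompose $E^i$ by $(*)$, and perform the corresponding exchanges at gadgets of $A_i$. Each vertex is used $O(\ell n^{0.7})=o(J)$ times. By Lemma~\ref{lem:moves}(iii), every unit now has error zero.

\textit{Step 3: coarse correction inside gadgets.} Treat the gadgets one at a time. Let $g\subseteq A_i$, and for $a\in g$ put
\begin{align*}
\nu_a=t_a-T_a+\sum_{u\in B_i\cap\Gamma(a)}\omega(u,g).
\end{align*}
By Lemma~\ref{lem:sep}, the last sum counts exactly the cliques through $a$ that meet $B_i$. The number of cliques through $a$ that avoid $\Delta_i$ is the same for all $a\in g$. The remaining cliques through $a$ meet $Q_i\cup S_i\cup Z_i$, and there are $O(mn^k)$ of them. Since $t_a$ varies by $O(\ell n^k)$ on $g$, the numbers $\nu_a$ differ from each other by $O(mn^k)$.

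On the other hand, $g$ has error zero, and each $u\in B_i$ has exactly one neighbor in $g$. Condition (G2) is unaffected by changes to free pairs, so
\begin{align*}
\sum_{a\in g}\nu_a=\sum_{u\in B_i}\omega(u,g)=\Omega(wmn^k).
\end{align*}
As $w\to\infty$, every $\nu_a$ is positive.

Divide an interval of this total length in two ways: into pieces of lengths $\omega(u,g)$, and into pieces of lengths $\nu_a$. Assign $u$ to the vertex $a$ whose piece contains the left endpoint of the piece of $u$. The total weight assigned to $a$ is then within $\max_u\omega(u,g)\le n^k$ of $\nu_a$. Realize this assignment by shifts. This gives $|t_a-T_a|\le n^k$ on $g$, preserves the sum over $g$, and changes no clique degree outside $g$.

\textit{Step 4: exact correction inside gadgets.} For each gadget $g\subseteq A_i$, apply $(*)$ to the zero-sum vector $(t_a-T_a)_{a\in g}$. Since $g\subseteq Q_{i+3}$, the resulting exchanges can be performed at gadgets of $A_{i+3}$. By~\eqref{eq:params}, each vertex is used $O(n^{0.02})$ times. The two vertices in each exchange belong to a common gadget. So, by the last assertion of Lemma~\ref{lem:moves}(iii), no other clique degree changes. At the end, $T=t$.
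\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Distinct good graphs differ on a far pair, and Lemma~\ref{lem:repair} changes no far pair. Hence $N(t)$ is at least the number of good graphs. Apply Lemma~\ref{lem:good}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, we may assume that $\Psi(D_{1+\eps}y)$ is finite, and let $X$ attain it. Then $\tau(X)\ge\delta>2r\beta$ and $y=D_{1-\eps'}\tau(X)$, where $\eps'=\eps/(1+\eps)$. Lemma~\ref{lem:contract} gives an $\eta$-interior $X'$ with $T(X')=t$ and $H(X')\ge H(X)-4\eps n^2$. Apply Theorem~\ref{thm:exact} to $X'$.

For the upper bound, we may assume that $N(t)>0$. Take $\gamma$ from Lemma~\ref{lem:contract}, decreased if necessary so that $\delta-\gamma\ge2r\beta$, and take $X$ from Lemma~\ref{lem:types}. Lemma~\ref{lem:contract}, applied to $X$ with target $D_{1-\eps}y$, gives
\begin{equation*}
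\Psi(D_{1-\eps}y)\ge H(X)-4\eps n^2\ge\log N(t)-5\eps n^2.\qedhere
\end{equation*}
\end{proof}

\section{The histogram problem revisited}\label{sec:limit}
To pass to the limit, we need to discretize a graphon so that it follows a given sequence at every vertex.

\begin{lem}\label{lem:sample}
If $y^{(n)}\to p_W$, there are weighted graphs $X_n$, whose entries are values of $W$, such that $\|\tau(X_n)-y^{(n)}\|\to0$ and $H(X_n)/n^2\to H(W)$.
\end{lem}
\begin{proof}
Fix $\theta>0$. Partition a bounded interval containing $[0,1]$ in its interior into intervals of length at most $\theta$, whose endpoints have $p_W$-mass zero. Assign to $v$ the interval containing $y^{(n)}_v$ if it has positive mass, and otherwise a nearest interval of positive mass. Since there are no outliers, the assigned interval is within $o(1)$ of $y_v^{(n)}$, uniformly in $v$.

Independently choose each $z_v$ uniformly from the points at which $\tau_W$ lies in the interval assigned to $v$, and put $x_{uv}=W(z_u,z_v)$. By weak convergence, the average of the laws of the $z_v$ tends to the uniform law in total variation. Hence $\E[\tau_v(X)\mid z_v]=\tau_W(z_v)+o(1)$ uniformly, and $\E H(X)/n^2\to H(W)$. By bounded differences, some outcome has $\|\tau(X)-y^{(n)}\|\le\theta+o(1)$ and $H(X)/n^2=H(W)+o(1)$. Let $\theta$ tend to zero slowly.
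\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
As in~\cite{SS}, the $j$th moment of $p_W$ is the density in $W$ of $j$ cliques glued at a vertex. So $W\mapsto p_W$ is continuous. Let $p'$ be any compactly supported distribution, and let $t^{(n)}/b_n\to p'$. Let $\mathcal C_\theta$ be the closed set of graphons with $p_W$ within L\'evy distance $\theta$ of $p'$. For large $n$, it contains all realizations of $t^{(n)}$. By compactness and upper semicontinuity, $\sup_{\mathcal C_\theta}H$ decreases to $\psi(p')$ as $\theta\downarrow0$. Thus~\eqref{eq:CV} gives
\begin{align}\label{eq:upper}
\limsup_{n\to\infty}n^{-2}\log N(t^{(n)})\le\psi(p').
\end{align}
If $\psi(p')$ is finite and we remove from $\mathcal C_\theta$ a fixed open neighborhood of the maximizers, the same argument gives a strictly smaller bound. This proves (iii).

For (ii), apply Lemma~\ref{lem:sample} to the given maximizer, then Lemma~\ref{lem:scale}(iii), and then Theorem~\ref{thm:exact}. The resulting lower bound matches~\eqref{eq:upper}.

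For (i), let $c\in\mathcal I$ and $c<c'\le4c/3$, and let $t^{(n)}$ be admissible with $y^{(n)}=t^{(n)}/b_n\to p_c$. Then $D_{c'/c}y^{(n)}\to p_{c'}$. If $\psi(p_{c'})$ is finite, apply Lemma~\ref{lem:sample} to a maximizer, then Lemma~\ref{lem:contract} with $\eps=1-c/c'\le\log(c'/c)$, and then Theorem~\ref{thm:exact}. Together with~\eqref{eq:upper}, this yields
\begin{align*}
\psi(p_{c'})-4\log\frac{c'}c\le\liminf_{n\to\infty}\frac{\log N(t^{(n)})}{n^2}\le\limsup_{n\to\infty}\frac{\log N(t^{(n)})}{n^2}\le\psi(p_c).
\end{align*}
Such vectors $t^{(n)}$ exist: multiply the quantiles of $p_c$ by $b_n$ and round to multiples of $r$. The outer inequality therefore proves the monotonicity. Letting $c'\downarrow c$ proves the formula at points of right-continuity.
\end{proof}

We end with two cases in which the answer is explicit.

\begin{cor}
\begin{enumerate}[(i)]
\item Fix $r\ge3$ and $\delta>0$. For large $n$, an admissible $t$ is realizable whenever $y=t/b_n$ and its average $\bar y$ satisfy $y\ge\delta$ and $\max_vy_v^r\le(1-\delta)\bar y^{r-1}$.
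\item Fix $r\in\{3,4,5\}$ and $1/2\le q<1$. Let $d_n$ be integers with $r\mid nd_n$ and $d_n/b_n\to q^{\binom r2}$. The number of graphs in which every vertex lies in exactly $d_n$ copies of $K_r$ is $\exp(h(q)n^2/2+o(n^2))$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) The hypothesis gives $\bar y\le1$, so $\alpha_v=y_v\bar y^{-(r-1)/r}$ lies in $[\delta,(1-\delta)^{1/r}]$. The entries $x_{uv}=(\alpha_u\alpha_v)^{1/(r-1)}$ are bounded away from $0$ and $1$, and $\tau_v(X)=\alpha_v\bar\alpha^{r-1}+O(1/n)=y_v+O(1/n)$. Apply Lemma~\ref{lem:scale}(iii) and Theorem~\ref{thm:exact}.

(ii) By Theorem~\ref{thm:limit}(ii), it suffices to show that the constant graphon $q$ is a maximizer. We follow Lubetzky and Zhao~\cite{LZ}. Put $d=r-1$. Their generalized H\"older inequality states that $\int\tau_W\le\|W\|_d^{\binom r2}$, so every feasible $W$ has $\iint W^d\ge q^d$. The second derivative of $f(u)=h(u^{1/d})$ at $u=x^d$ has the sign of $(d-1)\log z-(1+z)$, where $z=x/(1-x)$. This is at most $(d-1)\log(d-1)-d$, which is negative for $d\le4$. So $f$ is concave, and it is nonincreasing on $[2^{-d},1]$. Jensen's inequality gives $\iint h(W)\le f(\iint W^d)\le h(q)$.
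\end{proof}

\section{Summary and Discussion}\label{sec:discussion}
For sequences with all entries of order $n^{r-1}$, we reduced exact clique-degree feasibility and counting to one divisibility condition and a fractional maximum entropy problem, up to an arbitrarily small dilation. Wherever the entropy formula holds, the graphs with one exact admissible sequence are as numerous, on the scale $e^{n^2}$, as all graphs with asymptotically the same histogram.

Several gaps remain. Our errors are much larger than the $O(n\log n)$ known for ordinary degrees. Remark~\ref{rem:slack} shows that the formula can fail at the largest feasible dilation, but we do not know whether it can fail at a smaller one in $\mathcal I$. We also do not treat sequences with entries $o(n^{r-1})$, or several clique sizes at once.

Finally, the absorbing structure relies on the fact that nonadjacent vertices never lie in a common clique, and it does not apply to other rooted graphs $F$. Some restriction on $F$ is unavoidable. If $F$ is a triangle with a pendant edge at the root, the $F$-degree of $v$ is its triangle degree times $\deg(v)-2$, and so is never a prime larger than $n^2$. Determining the graphs $F$ for which an exact entropy formula holds is a natural next problem.

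\end{document}
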